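\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Shrinking-Box Proof of Semi-Global Consensus Tracking for Switched High-Order Nonlinear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lv, Yu, Cao and Baldi proposed a distributed adaptive controller for semi-global consensus tracking of switched chains of odd-power integrators. Their analysis uses a separation lemma, function approximation and a recursively built Lyapunov function. This note proves their theorem, for the same plant and controller, with none of these tools: a sign check shows that the state cannot leave a shrinking box. As in their work, the leader is bounded with bounded rate, the graph has a directed spanning tree, and the control coefficients lie between positive constants. For any bounded set of initial conditions and any tolerance, it suffices to take the constant gains large, one level after another, relative to bounds on the unknown dynamics. The other parameters are free if the basis functions are bounded; otherwise the weights of the adaptive terms are taken small. An example shows that the residual set of the original theorem is not valid for arbitrary fixed gains. The conditional estimate that does hold for fixed gains is also recovered.
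\end{abstract}

\section{Introduction}
A lower-triangular system is called high-order when each state drives the preceding one through a positive odd power. Such systems may have an uncontrollable and unstable linearization, so one usually asks for tracking up to a tolerance \cite{QL}. The classical tool for a single system is the adding-one-power-integrator method \cite{LQ}. Lv, Yu, Cao and Baldi \cite{LYCB} considered a directed network of such systems, with unknown nonlinearities and asynchronous switching. Their Theorem 1 states that a certain distributed adaptive controller keeps all signals semi-globally bounded and drives the tracking error to an explicit ball $\Omega_3$.

The proof in \cite{LYCB} has three costly parts: (a) a theory of separable functions extracts each virtual control from an odd power; (b) each virtual control is differentiated, and the result is approximated on a compact set; (c) a Lyapunov function is built level by level through repeated use of Young's inequality. That the trajectories stay in the compact sets of (b) is taken for granted. This raises the question: \emph{can the theorem be obtained directly from the fact that an odd power preserves signs?}

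This note shows that it can. We use the linear coordinates obtained by freezing the adaptive parameters at zero, and we enclose the state in a shrinking box. On each face, the next state of the chain has the sign that pushes the trajectory inward. Inside the box, adaptation is a small relative perturbation of the input. No virtual control is differentiated, nothing is approximated, and confinement to a compact set is proved along the way. The outcome is Theorem~\ref{main}, from which the theorem of \cite{LYCB} follows as Corollary~\ref{cor}.

The statement in \cite{LYCB} puts no quantifier on the design parameters. We prove it for suitably chosen parameters, which is the usual meaning of a semi-global result. Section~\ref{example} shows that it is false for arbitrary fixed gains, even under the hypotheses used tacitly in its proof. For fixed gains, that proof yields a conditional estimate with a graph-dependent constant. Proposition~\ref{fixed} recovers this estimate by condensing the computation of \cite{LYCB}. It is not used in the main proof.

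The ingredients of our proof have known origins. Choosing high gains successively is standard in semi-global stabilization \cite{TP}, and checking the faces of a polytope is standard in set invariance \cite{B}. The graph weights come from the theory of $M$-matrices \cite[Ch.~6]{BP}. Shrinking envelopes are the basis of funnel and prescribed performance control \cite{IRS,BR}. The closest results of that kind known to us are \cite{KR}, for lower-triangular agents, and \cite{LW}, for second-order agents with odd powers. They concern different controllers, which contain the envelope. Here the envelope appears only in the analysis.

\emph{Notations:} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. The indices $f,l$ label agents, and $k,j$ label levels of a chain. Arguments of functions are often omitted. Solutions are understood in the sense of Carath\'eodory and need not be unique. Relations involving derivatives hold almost everywhere.

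\section{Problem Formulation and Preliminaries}
The network is a directed graph on $\{0,1,\dots,N\}$ without self-loops, where $N\ge2$ and $0$ is the leader. Let $\mathscr N_f$ be the set of agents, possibly including $0$, that send information to follower $f$. For $1\le f\le N$ and $1\le k\le n_f$, the dynamics are
\begin{equation}\label{plant}
\dot x_{f,k}=\varphi_{f,k}^{i_f(t)}(\overline x_{f,k})+h_{f,k}^{i_f(t)}(\overline x_{f,k})\,x_{f,k+1}^{r_{f,k}}.
\end{equation}
Here $\overline x_{f,k}=(x_{f,1},\dots,x_{f,k})$, the output is $y_f=x_{f,1}$, and the input is $u_f=x_{f,n_f+1}$. The powers $r_{f,k}$ are positive odd integers. Each switching signal $i_f$ is an arbitrary measurable function with values in a finite set. The functions $\varphi^i_{f,k}$ and $h^i_{f,k}$ are continuous and unknown. Put $n=\max_f n_f$. The assumptions are those of \cite{LYCB}.

\begin{assumption}
The leader output $y_0=y_r$ and its derivative are bounded.
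\end{assumption}
\begin{assumption}
Every follower can be reached from the leader by a directed path.
\end{assumption}
\begin{assumption}
There are known constants such that $0<\underline h_{f,k}\le h^i_{f,k}\le\overline h_{f,k}$ in every mode $i$.
\end{assumption}

Let $\delta_l=y_l-y_r$, so that $\delta_0=0$, and let $\delta=(\delta_1,\dots,\delta_N)$. Follower $f$ measures
\begin{equation}\label{s1}
s_{f,1}=\sum_{l\in\mathscr N_f}(y_f-y_l)=\sum_{l\in\mathscr N_f}(\delta_f-\delta_l).
\end{equation}
In vector form we write this as $s_1=M\delta$.

\subsection{Technical lemma}
The graph enters through the following maximum principle, whose proof is in the Appendix.

\begin{lemma}\label{max}
Under Assumption 2, there are weights $w_1,\dots,w_N\ge1$ with the following property. If $a\ge0$ and $\delta_l\le aw_l$ for all followers $l$, with equality for $l=f$, then $(M\delta)_f\ge a$.
\end{lemma}

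Applied to $\pm\delta$, the lemma also shows that $M$ is invertible.

\subsection{Consensus problem}
We use the objective of \cite{LYCB}, with its quantifiers made explicit.

\begin{definition}\label{def}
The closed loop is \emph{cooperatively semi-globally asymptotically bounded} if, for every bounded set of initial conditions, the design parameters can be chosen so that all signals are bounded and the errors $|y_f-y_r|$ and $|y_f-y_l|$ have ultimate bounds that are uniform over that set.
\end{definition}

\section{Distributed consensus design}
Put $r_f=\max_k r_{f,k}$ and
\[
m_{f,k}=r_f+1-r_{f,k},\quad
\overline r_{f,k}=\frac{r_f+1}{m_{f,k}},\quad
\underline r_{f,k}=\frac{r_f+1}{r_{f,k}}.
\]
Let $g_{f,1}=|\mathscr N_f|h_{f,1}$ and $g_{f,k}=h_{f,k}$ for $k\ge2$. Write $\underline g_{f,k}$ and $\overline g_{f,k}$ for the corresponding bounds from Assumption 3. The controller \cite[(6)--(12)]{LYCB} is $u_f=v_{f,n_f}$, where, for $1\le k\le n_f$,
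\begin{align}
v_{f,k}&=-\varsigma_{f,k}s_{f,k},\qquad s_{f,k+1}=x_{f,k+1}-v_{f,k},\label{ctrl}\\
\varsigma_{f,k}&=\Bigg(\frac{c_{f,k}+b_{f,k}^{\overline r_{f,k}}+\omega_{f,k}\widehat\Xi_{f,k}}{(1-d)\,\underline g_{f,k}}\Bigg)^{1/r_{f,k}},\label{gain}\\
\dot{\widehat\Xi}_{f,k}&=\beta_{f,k}\big(\omega_{f,k}s_{f,k}^{r_f+1}-\sigma_{f,k}\widehat\Xi_{f,k}\big),\label{adapt}
\end{align}
and $\omega_{f,k}=(\zeta_{f,k}\Theta_{f,k})^{\overline r_{f,k}}$. The design parameters are $d\in(0,1)$ and the positive numbers $c_{f,k}$, $b_{f,k}$, $\zeta_{f,k}$, $\beta_{f,k}$, $\sigma_{f,k}$.

In \cite{LYCB}, $\Theta_{f,k}$ is the norm of the basis vector of an approximator. Here it may be any continuous nonnegative function of the closed-loop state and of $y_r$, and it may involve the design parameters of the levels $j<k$. It is bounded for Gaussian networks and for normalized fuzzy bases.

Note that $s_{f,n_f+1}=0$. Also, since $r_f+1$ is even, (\ref{adapt}) preserves the inequality $\widehat\Xi_{f,k}\ge0$.

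\subsection{Frozen-gain coordinates}
Let $\lambda_{f,k}$ be the value of $\varsigma_{f,k}$ at $\widehat\Xi_{f,k}=0$. It is a constant that increases to infinity with $c_{f,k}$. Put $\Lambda_{f,k}=\lambda_{f,1}\cdots\lambda_{f,k}$ and $\Lambda_{f,0}=1$. For $1\le k\le n_f+1$, define
\begin{equation}\label{e}
e_{f,k}=s_{f,1}+\sum_{j=2}^{k}\frac{x_{f,j}}{\Lambda_{f,j-1}},\qquad
\Delta_{f,k}=\frac{s_{f,k}}{\Lambda_{f,k-1}}-e_{f,k}.
\end{equation}
Then $\Delta_{f,1}=0$ and $\Delta_{f,n_f+1}=-e_{f,n_f+1}$. For $k\le n_f$, (\ref{ctrl}) and (\ref{e}) give
\begin{align}
x_{f,k+1}&=\Lambda_{f,k}\,(e_{f,k+1}-e_{f,k}),\label{A}\\
\Delta_{f,k+1}&=\Delta_{f,k}+(\varsigma_{f,k}-\lambda_{f,k})\,s_{f,k}/\Lambda_{f,k}.\label{Bid}
\end{align}

\begin{remark}(why no separation lemma is needed)
If $e_{f,k}$ exceeds $e_{f,k+1}$ by a fixed margin and the gains are large, then (\ref{A}) makes $x_{f,k+1}$ large and negative. The same is then true of every odd power of $x_{f,k+1}$, so no power has to be expanded. Adaptation enters only through (\ref{Bid}), where it is divided by a large gain.
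\end{remark}

\section{Stability analysis}
A statement holds for \emph{successively large} gains if it holds whenever $c_{f,k}\ge c_k^*$ for all $f,k$, where each threshold $c_k^*$ depends on the fixed data and on the gains $c_{l,j}$ with $j<k$. Such gains can always be chosen, starting from level $1$.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and fix all design parameters except the $c_{f,k}$. Let $\varepsilon>0$, and suppose that $R>0$ bounds $|y_r|$, $|\dot y_r|$ and the functions $\omega_{f,k}$. For successively large gains there is a constant $C$ such that the following holds under arbitrary switching. Every maximal solution of (\ref{plant})--(\ref{adapt}) with
\[
|x_{f,k}(0)|\le R,\qquad 0\le\widehat\Xi_{f,k}(0)\le R\qquad(k\le n_f)
\]
exists for all $t\ge0$. Its signals $x_{f,k}$, $s_{f,k}$, $v_{f,k}$, $\widehat\Xi_{f,k}$ are bounded by $C$, and
\begin{equation}\label{track}
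\|\delta(t)\|\le\varepsilon+C\exp(-t).
\end{equation}
The thresholds and $C$ depend on $\zeta_{f,k}$ and $\Theta_{f,k}$ only through $R$.
\end{theorem}

The proof is in the Appendix.

To compare with \cite{LYCB}, we recall the constants that define $\Omega_3$. For each pair $(f,k)$, with these indices dropped, let $\upsilon,\theta,\vartheta>0$ be constants, independent of the gains, such that for all real $a,q$
\begin{align}
(1+a)^r&\ge1-d-\upsilon|a|^r,\label{ups}\\
\overline g\,\upsilon\,|a|^m|q|^r&\le\theta a^{r_f+1}+\vartheta q^{r_f+1}.\label{th}
\end{align}
Such an $\upsilon$ exists because $(1-d-(1+a)^r)/|a|^r$ is continuous for $a\ne0$, negative near $0$ and bounded at infinity. Young's inequality then gives $\theta$ and $\vartheta$. Set $\vartheta_{f,0}=0$. Given $\gamma_f>0$ and nonnegative approximation constants $\Xi_{f,k}$, $\overline\varepsilon_{f,k}$, $\epsilon_{f,k}$, put\footnote{The formula for $\chi$ in \cite{LYCB} retains the time-varying terms $-\sigma_{f,k}(\Xi_{f,k}-\widehat\Xi_{f,k})^2/2$, which have already been used to form $-\overline\alpha V$. They must be dropped for $\chi$ to be a constant. The exponents $\overline\psi_f$ and $\underline\psi_f$ there both equal $\psi_f$, since the powers do not depend on the mode.}
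\begin{align*}
\widetilde c_{f,k}&=c_{f,k}-\theta_{f,k}-\vartheta_{f,k-1},\\
\hbar_{f,k}&=\zeta_{f,k}^{-\underline r_{f,k}}+(\overline\varepsilon_{f,k}/b_{f,k})^{\underline r_{f,k}}+\epsilon_{f,k},\\
\chi&=\sum\nolimits_{f,k}\big(\tfrac12\sigma_{f,k}\Xi_{f,k}^2+\hbar_{f,k}+\gamma_f\widetilde c_{f,k}\big),\\
\overline\alpha&=\min_{f,k}\Big\{(m_{f,k}+1)\gamma_f^{\frac{r_{f,k}-1}{r_f+1}}\widetilde c_{f,k},\ \beta_{f,k}\sigma_{f,k}\Big\}.
\end{align*}
When all $\widetilde c_{f,k}>0$, the residual set is $\Omega_3=\{\|\delta\|\le\kappa_N\Gamma\}$, where $\psi_f=m_{f,1}+1$ and
\begin{align*}
\Gamma^2&=\sum\nolimits_f(\psi_f\chi/\overline\alpha)^{2/\psi_f},\\
\kappa_N&=(N^2+N-1)\big(N/(N-1)\big)^{(N-1)/2}.
\end{align*}
For the next result we need only the evident bounds $\chi\ge\zeta_{1,1}^{-\underline r_{1,1}}$ and $\overline\alpha\le\beta_{1,1}\sigma_{1,1}$. They give
\begin{equation}\label{floor}
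\kappa_N\Gamma\ge\big(\zeta_{1,1}^{\underline r_{1,1}}\beta_{1,1}\sigma_{1,1}\big)^{-1/\psi_1},
\end{equation}
and the right side does not involve the $c_{f,k}$.

\begin{corollary}[Theorem 1 of \cite{LYCB}]\label{cor}
Let Assumptions 1--3 hold. Fix $d$, $b_{f,k}$, $\beta_{f,k}$, $\sigma_{f,k}$ and a bounded set of initial conditions with $\widehat\Xi_{f,k}(0)\ge0$. Then $c_{f,k}$ and $\zeta_{f,k}$ can be chosen, with all $\widetilde c_{f,k}>0$, so that under arbitrary switching all signals are bounded and $\delta$ stays in $\Omega_3$ after a finite time. One choice works for all values of $\gamma_f$ and of the approximation constants. The closed loop is cooperatively semi-globally asymptotically bounded. If the $\Theta_{f,k}$ have a fixed bound, the $\zeta_{f,k}$ may be prescribed arbitrarily.
\end{corollary}

The proof is in the Appendix.

\begin{remark}(scope of the tuning)
The thresholds depend on bounds for the unknown $\varphi^i_{f,k}$ on compact sets, and they may be very large. Theorem~\ref{main} allows $\Theta_{f,k}=0$, so it does not measure any benefit of adaptation. The conditions $\widetilde c_{f,k}>0$ involve only known data, but \cite{LYCB} uses them together with the hypothesis that the approximation bounds hold along the trajectory. What those two hypotheses imply is recorded next.
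\end{remark}

\begin{proposition}\label{fixed}
Let Assumptions 1--3 hold and let all $\widetilde c_{f,k}>0$. Consider a maximal solution with $\widehat\Xi_{f,k}(0)\ge0$ along which each $\Theta_{f,k}$ is bounded and each $s_{f,k}$ is locally absolutely continuous. Suppose that each $H_{f,k}=\dot s_{f,k}-g_{f,k}x_{f,k+1}^{r_{f,k}}$ satisfies, with indices dropped,
\begin{equation}\label{approx}
s^mH\le|s|^m\big(\Xi^{1/\overline r}\Theta+\overline\varepsilon\big)+\epsilon .
\end{equation}
Then the solution is global, all signals are bounded, and $\limsup_{t\to\infty}\|\delta\|\le\|M^{-1}\|\,\Gamma$. In particular, $\delta$ converges to $\Omega_3$ if $\|M^{-1}\|\le\kappa_N$.
\end{proposition}

The proof is in the Appendix.

\section{An analytical example}\label{example}
The last step of the proof in \cite{LYCB} uses $\|M^{-1}\|\le\kappa_N$ for every graph satisfying Assumption 2. We show that this inequality can fail, and that for fixed gains the conclusion can fail with it.

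Let $\mathscr N_f=\{f-1,N\}$ for $f<N$, and let $\mathscr N_N=\{N-1\}$. The path $0\to1\to\dots\to N$ is a spanning tree. Define
\[
\delta^*_f=2^{N-1}(1-2^{-f})\quad(f<N),\qquad\delta^*_N=2^{N-1}.
\]
By (\ref{s1}), $M\delta^*=(0,\dots,0,1)$. Hence $\|M^{-1}\|\ge2^{N-1}$, whereas $\kappa_N=O(N^2)$.

On this graph take $n_f=2$, a single mode, $y_r=0$, and $r_{f,k}=h_{f,k}=\underline h_{f,k}=\overline h_{f,k}=\Theta_{f,k}=1$. Let $\varphi_{N,1}=1$ and let all other drifts vanish. Choose the design parameters and $\gamma,\theta,\vartheta$ independently of $f$, $k$ and $N$, with $c>\theta+\vartheta$. This is possible because $|\mathscr N_f|\le2$. Let $s_*>0$ solve
\[
(c+b^2+\zeta^4s_*^2/\sigma)\,s_*=1-d.
\]
Set $\delta=s_*\delta^*$, $x_{N,2}=-1$ and $\widehat\Xi_{N,1}=\zeta^2s_*^2/\sigma$, and set all other $x_{f,2}$ and $\widehat\Xi_{f,k}$ to zero. Then $v_{N,1}=-1$, every $s_{f,2}$ vanishes, and this state is an equilibrium.

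At the equilibrium $|H_{f,k}|\le1$, so (\ref{approx}) holds with constants independent of $N$. Such constants also exist on the whole unit ball around it, because $|\mathscr N_f|\le2$ and the outputs enter the closed loop only through $s_1$. Thus $\chi/\overline\alpha=O(N)$, and $\Omega_3$ has radius $O(N^3)$. But $\|\delta\|\ge2^{N-1}s_*$ for all time, so the solution stays outside $\Omega_3$ when $N$ is large.

One must therefore either choose the gains, as in Corollary~\ref{cor}, or replace $\kappa_N$ by a larger factor, as in Proposition~\ref{fixed}.

\section{Conclusions}
For suitably chosen gains, the consensus tracking theorem of \cite{LYCB} follows from a maximum principle on the graph and a first-exit argument for a shrinking box. The argument also gives any prescribed accuracy, and it needs no hypothesis on the quality of the approximators.

\section*{Appendix}
\textbf{Proof of Lemma~\ref{max}.}
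Let $\ell_l\le N$ be the length of a shortest path from $0$ to $l$, and put
\[
w_l=(N+1)^N-(N+1)^{N-\ell_l}.
\]
Then $w_0=0$, and $w_f\ge1$ for every follower. Let $q=(N+1)^{N-\ell_f}\ge1$. The difference $w_f-w_l$ equals $Nq$ when $l$ precedes $f$ on a shortest path. It exceeds $-q$ for each of the other neighbors, of which there are at most $N-1$. Hence
\[
(M\delta)_f\ge a\sum_{l\in\mathscr N_f}(w_f-w_l)\ge aq\ge a.\tag*{$\blacksquare$}
\]

\textbf{Proof of Theorem~\ref{main}.}
Take all $\lambda_{f,k}\ge1$. Put
\begin{gather*}
a_k=n+2-k,\qquad \eta=\varepsilon/(a_1\|w\|),\\
\rho_0=(2N+n)R,\qquad\rho(t)=\eta+\rho_0\exp(-t).
\end{gather*}
Let $z_{f,1}=\delta_f/w_f$, and let $z_{f,k}=e_{f,k}$ for $k\ge2$. We show that the solution stays in the box
\begin{equation}\label{box}
|z_{f,k}|\le a_k\rho\qquad(1\le f\le N,\ 1\le k\le n_f).
\end{equation}
At $t=0$ these inequalities are strict, since (\ref{s1}) and (\ref{e}) give $|z_{f,k}(0)|\le\rho_0$.

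Suppose that (\ref{box}) holds on $[0,T]$. The estimates below are made on this interval. We write $C_k$ for a positive constant, which may change from line to line, that depends only on the fixed data and on the $\lambda_{l,j}$ with $j<k$. It does not depend on $T$, the solution or the switching signals, and it involves the $\omega_{l,j}$ only through $R$. By (\ref{s1}) and (\ref{box}), $|x_{f,1}|\le C_1$ and $|e_{f,k}|\le C_1$ for $k\le n_f$.

\emph{Step 1: adaptation is a small perturbation.} We claim that
\[
|\Delta_{f,k}|\le(k-1)\eta/n\qquad(1\le k\le n_f+1).
\]
This is trivial for $k=1$. If it holds for some $k\le n_f$, then $|s_{f,k}|\le C_k$ by (\ref{e}). The stable linear filter (\ref{adapt}) has a bounded nonnegative input, so $0\le\widehat\Xi_{f,k}\le C_k$. Since roots are subadditive, (\ref{gain}) gives $0\le\varsigma_{f,k}-\lambda_{f,k}\le C_k$. The last term of (\ref{Bid}) is therefore at most $C_k/\lambda_{f,k}$ in absolute value. The claim follows for $k+1$ once
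\begin{equation}\label{req1}
\lambda_{f,k}\ge nC_k/\eta.
\end{equation}
In particular $|e_{f,n_f+1}|\le\eta$. Together with (\ref{box}) and $a_{n_f}\ge2$, this yields
\begin{equation}\label{next}
|e_{f,k+1}|\le(a_k-1)\rho\qquad(1\le k\le n_f).
\end{equation}

\emph{Step 2: the drift at level $k$ involves only earlier gains.} By (\ref{A}) and (\ref{next}), $|x_{f,k}|\le C_k$ for $k\le n_f+1$. There are finitely many modes, each continuous, so $|\varphi_{f,k}|\le C_k$ and $|\dot x_{f,k}|\le C_{k+1}$ for $k\le n_f$.

Put $G_{f,1}=w_f$ and $G_{f,k}=\Lambda_{f,k-1}$ for $k\ge2$. By (\ref{s1}) and (\ref{e}), $z_{f,k}-x_{f,k}/G_{f,k}$ is a linear combination of $y_r$ and of states $x_{l,j}$ with $j<k$. Its coefficients are constants of absolute value at most $N$. Hence
\begin{equation}\label{zdot}
\big|\dot z_{f,k}-h_{f,k}\,x_{f,k+1}^{r_{f,k}}/G_{f,k}\big|\le C_k.
\end{equation}
With this constant $C_k$, we require
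\begin{equation}\label{req2}
\underline h_{f,k}\,(\lambda_{f,k}\eta/2)^{r_{f,k}}>G_{f,k}\,(C_k+a_k\rho_0).
\end{equation}
Conditions (\ref{req1}) and (\ref{req2}) bound $\lambda_{f,k}$ from below in terms of earlier levels only. They therefore hold for successively large gains.

\emph{Step 3: no face is reached.} Suppose that $T>0$ is the first time at which equality occurs in (\ref{box}), say $z_{f,k}(T)=a_k\rho(T)$. Then $e_{f,k}(T)\ge a_k\rho(T)$. For $k\ge2$ this is the definition of $z_{f,k}$, and for $k=1$ it is Lemma~\ref{max}. By continuity, $e_{f,k}\ge(a_k-\frac12)\rho$ on some interval $[T',T]$ with $0\le T'<T$. On that interval, (\ref{A}) and (\ref{next}) give
\[
x_{f,k+1}\le-\Lambda_{f,k}\,\rho/2\le-\lambda_{f,k}\,\eta/2.
\]
Since $r_{f,k}$ is odd, (\ref{zdot}) and (\ref{req2}) give
\[
\dot z_{f,k}<-a_k\rho_0\le a_k\dot\rho.
\]
So $z_{f,k}-a_k\rho$ is negative at $T'$ and decreases on $[T',T]$. It cannot vanish at $T$, which is a contradiction. The case $z_{f,k}(T)=-a_k\rho(T)$ is the same with the signs reversed.

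Thus (\ref{box}) holds as long as the solution exists. Steps 1 and 2 then bound all signals uniformly, so the solution is global. Finally, $\|\delta\|\le a_1\|w\|\rho$, which is (\ref{track}).\hfill$\blacksquare$

\medskip
\textbf{Proof of Corollary~\ref{cor}.}
Suppose first that the $\Theta_{f,k}$ have a fixed bound. Apply Theorem~\ref{main} with $R$ large enough and with $\varepsilon$ smaller than the right side of (\ref{floor}). Raise the thresholds so that all $\widetilde c_{f,k}>0$. By (\ref{track}), $\delta$ eventually stays in $\Omega_3$, and Definition~\ref{def} holds with the ultimate bounds $\varepsilon$ and $2\varepsilon$.

For general $\Theta_{f,k}$, do the same for the system in which $\omega_{f,k}$ is replaced by $\min\{\omega_{f,k},R\}$, taking $\varepsilon<(\beta_{1,1}\sigma_{1,1})^{-1/\psi_1}$. This gives gains $c_{f,k}$ and a compact set $K$ containing all the resulting trajectories of $(x,\widehat\Xi,y_r)$. Neither depends on the $\zeta_{f,k}$. Now choose $\zeta_{f,k}\le1$, in increasing order of $k$, so small that $\omega_{f,k}<R$ on $K$. A solution of the original system solves the truncated one up to the first time some $\omega_{f,k}$ reaches $R$. At that time it would lie in $K$, so there is no such time. The conclusion again follows from (\ref{track}) and (\ref{floor}).\hfill$\blacksquare$

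\medskip
\textbf{Proof of Proposition~\ref{fixed}.}
We use the Lyapunov function of \cite{LYCB}. Drop the indices $f,k$, and write $p=r_f+1$ and $s_+=s_{f,k+1}$. Put $a=s_+/v$ in (\ref{ups}) and multiply by $gs^mv^r=-g\varsigma^rs^p\le0$. With (\ref{gain}) and (\ref{th}), this gives
\[
gs^m(v+s_+)^r\le-(c+b^{\overline r}+\omega\widehat\Xi-\theta)s^p+\vartheta s_+^p.
\]
If $v=0$, then $s=0$ and the inequality is trivial. Young's inequality turns (\ref{approx}) into $s^mH\le(\omega\Xi+b^{\overline r})s^p+\hbar$. Adding these two estimates and using (\ref{adapt}), we find that
\[
U=\frac{s^{m+1}}{m+1}+\frac{(\Xi-\widehat\Xi)^2}{2\beta}
\]
satisfies
\[
\dot U\le-(c-\theta)s^p+\vartheta s_+^p+\hbar+\frac\sigma2\big(\Xi^2-(\Xi-\widehat\Xi)^2\big).
\]
Let $V=\sum_{f,k}U_{f,k}$. Since $s_{f,n_f+1}=0$, the coefficient of $s_{f,k}^p$ in the summed inequality is $-\widetilde c_{f,k}$. Moreover $s^p\ge\gamma^{(r-1)/p}s^{m+1}-\gamma$, as one sees by treating $s^p\ge\gamma$ and $s^p<\gamma$ separately. Therefore $\dot V\le-\overline\alpha V+\chi$.

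It follows that $V$ is bounded, and hence so are all $s_{f,k}$ and $\widehat\Xi_{f,k}$. By $\delta=M^{-1}s_1$, (\ref{ctrl}) and (\ref{gain}), all signals are bounded, and the solution is global. Finally, $\limsup V\le\chi/\overline\alpha$ gives $\limsup\|s_1\|\le\Gamma$, and so $\limsup\|\delta\|\le\|M^{-1}\|\,\Gamma$.\hfill$\blacksquare$

\end{document}
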